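# Minimax Exponents for Constrained Estimation of a Scalar Random Coefficient Density with Exponentially Smooth Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a scalar random coefficient, lying in a known interval or on a circle, that is observed with an additive error whose characteristic function decays exponentially. Logistic and Student errors are examples. The target is the minimum-norm density in the identified set, assumed to be the positive part of a function satisfying a source condition of known order $\beta$. We determine the local minimax mean integrated squared error up to a factor $n^{o(1)}$. Its exponent depends on the support of the density through an equilibrium problem of potential theory. Unless $\beta=1$ or the support is the whole circle, the exponent lies strictly between $1/2$ and the classical value $\beta/(\beta+1)$. In a partially identified circular model, the rate stated by Hoderlein, Nesheim and Simoni for constrained Tikhonov regularization can therefore be beaten by a power of $n$ when $\beta<1$. When $1<\beta\le2$, no estimator attains that rate at all densities satisfying their hypotheses.

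**Keywords:** Random coefficients, constrained inverse problems, projected source conditions, minimax rates, potential theory.

## 1 Introduction

The distribution of unobserved heterogeneity in a structural model solves a linear integral equation, and the solution must be a probability density. It is natural to ask whether this constraint changes the rate at which the distribution can be learned.

Hoderlein, Nesheim and Simoni (2015, HNS) give a theorem suggesting that it does not. Write the equation as $f_C=Tf_\theta$. Let $f^{\dagger c}$ be its minimum-norm solution among densities and $f^\dagger$ its unconstrained minimum-norm solution. When these differ, their Theorem 4 states that, under a regularity condition of order $\beta\le2$, the constrained Tikhonov estimator $\check f$ satisfies

$$\mathbb E\|\check f-f^{\dagger c}\|^2=O\Big(\big[\mathbb E\|\hat f_C-f_C\|^2\big]^{\beta/(\beta+1)}\Big).\tag{1.1}$$

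This is the exponent of unconstrained linear theory.

We examine the question in the model

$$C=\theta+\varepsilon.\tag{1.2}$$

The consumption example of HNS has this form conditional on the observed state, with $\theta$ an index of risk aversion and patience. We take the characteristic function of $\varepsilon$ to decay like $e^{-a|\xi|}$. Then $f_C$ can be estimated at a nearly parametric rate, and (1.1) becomes $n^{-\beta/(\beta+1)+o(1)}$.

There are three results. First, a minimum distance estimator attains the rate $n^{-\rho+o(1)}$, where $\rho$ is computed from the support of the target. The estimator does not need to know that support. Second, no estimator has a better exponent on any neighborhood of any target in the class. Third, a gap in the support moves $\rho$ strictly from $\beta/(\beta+1)$ toward $1/2$ when $\beta\ne1$. Hence (1.1) can be improved for $\beta<1$ and is false in general for $1<\beta\le2$.

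The closest work concerns convexly constrained regularization. Projected source conditions go back to Neubauer (1988). They are developed by Chavent and Kunisch (1994) and Flemming and Hofmann (2011); see Clason, Kaltenbacher and Resmerita (2018) for a survey of nonnegativity constraints. The rate theorems there are upper bounds with classical exponents. We know of no earlier result under these conditions in which the optimal exponent is determined by the support.

A second literature treats deconvolution of analytic densities, where the exponent $\beta/(\beta+1)$ is standard; see Lacour (2006) and, for other supersmooth regimes, Butucea and Tsybakov (2008). Our densities may have kinks at unknown places, so those results do not apply.

Our tools come from approximation theory. Interpolation with Blaschke products is classical (Walsh, 1935). Fisher and Micchelli (1980) combine such products with the Borsuk–Ulam theorem to compute widths. Our least favorable perturbations are nonlinear relatives of the orthogonal polynomials with varying weights of Gonchar and López (1978). Exponents given by harmonic measure are familiar in analytic continuation (Trefethen, 2020).

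## 2 A Roadmap

This section is informal. The source condition says that the density is $g_+=\max(g,0)$, with $g$ analytic in a strip of half-width $b=\beta a$.

Suppose the support is an interval of small length $\ell$. An admissible perturbation with $N$ sign changes there has size about $(\ell/b)^N$. The measurement error damps it by a further factor $(\ell/a)^N$. Equating the product to $n^{-1/2}$ suggests the exponent

$$\frac{\log(b/\ell)}{\log(a/\ell)+\log(b/\ell)},$$

which is close to $1/2$ whatever the value of $\beta$. For a general support, the logarithms become Green potentials of the two strips.

The upper bound starts from the inequality $h^2\le hD$, where $h=g_+-g'_+$ and $D=g-g'$. It survives multiplication by any positive weight. We choose an analytic weight adapted to both strips, which lets a bound on $D$ improve itself. For the lower bound, $(g+D)_+-(g-D)_+$ is odd in $D$. A topological argument therefore cancels many of its moments exactly, although the support moves with $D$.

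Section 3 states the model and Section 4 defines the exponent. Section 5 gives the rates and Section 6 a numerical illustration. Proofs are in Appendix A.

## 3 The structural model

In (1.2), $\varepsilon$ is independent of $\theta$ and has known density $k$ and characteristic function $\kappa$. We treat two cases together.

- **(L)** The sample space is $\mathbb X=\mathbb R$, and $\theta$ lies in a known compact interval $\Theta$.
- **(C)** $\mathbb X=\Theta=\mathbb R/2\pi\mathbb Z$, and addition is modulo $2\pi$.

In case (C), functions are periodic and integrals over frequencies are sums over $\mathbb Z$. Let $T$ be convolution with $k$ on $L^2(\mathbb X)$, let $\mathcal F$ be the Fourier transform, and let $S_c=\{z:|\operatorname{Im}z|\le c\}$.

**Assumption 1.** *For some $a\in(0,\infty)$:*

*(i) $|\kappa(\xi)|=\exp(-a|\xi|+o(|\xi|))$ as $|\xi|\to\infty$. In case (L), $\kappa$ has no zeros.*

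*(ii) The density $k$ is positive and extends holomorphically to $|\operatorname{Im}z|<a$, where $\sup_{x\in\mathbb X}|k(x+z)|/k(x)$ is locally bounded.*

The standard logistic law satisfies this with $a=\pi$, and Student's law with $\nu$ degrees of freedom with $a=\sqrt\nu$. In case (C), $\kappa$ may vanish at finitely many frequencies, so partial identification is allowed.

Fix $\beta>0$ and put $b=\beta a$. Let $H_\beta$ be the range of $(T^*T)^{\beta/2}$. It consists of the real functions $g$ whose transform vanishes wherever $\kappa$ does and for which

$$\|g\|_\beta^2=\int_{\kappa\ne0}|\mathcal Fg|^2|\kappa|^{-2\beta}d\xi<\infty.$$

Such functions are holomorphic in $|\operatorname{Im}z|<b$. Define

$$f_g=g_+1_\Theta,\qquad \mathcal G=\Big\{g\in H_\beta:\int f_g=1\Big\}.$$

The set $\mathcal G$ is closed in $H_\beta$.

**Assumption 2.** *The observations $C_1,\dots,C_n$ are i.i.d. with density $Tf_g$ for some $g\in\mathcal G$.*

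The true density of $\theta$ may be any element of the identified set. Our target is $f_g$.

## 4 Identification and the exponent

We first recall the condition of HNS. Let $P$ be the metric projection onto the densities. Their set $N_\beta$ consists of the $g\in\mathcal N(T)^\perp$ such that $Pg=f^{\dagger c}$ and $Qf^{\dagger c}$ lies in the range of $(QT^*TQ)^{\beta/2}$. Here $Q$ is the orthogonal projector onto $(f^{\dagger c}-g)^\perp$. They require $N_\beta\neq\varnothing$.

**Proposition 1.** *Let Assumption 1 hold.*

*(i) For $g\in\mathcal G$, $f_g$ is the unique density of minimum norm among the densities $f$ on $\Theta$ with $Tf=Tf_g$. Moreover, $Tf_g$ determines $g$.*

*(ii) In case (C), suppose $\beta\le2$ and $f^{\dagger c}\ne f^\dagger$. Then $N_\beta\ne\varnothing$ if and only if $f^{\dagger c}=f_g$ for some $g\in\mathcal G$.*

To define the exponent, put $\tau_c(z)=\tanh(\pi z/4c)$ in case (L). In case (C), put

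$$\tau_c(z)=\tanh\frac{\pi z}{4c}\prod_{j\ge1}\tanh\frac{\pi(2\pi j-z)}{4c}\tanh\frac{\pi(2\pi j+z)}{4c},$$

which changes sign under $z\mapsto z+2\pi$. In both cases $\tau_c$ is holomorphic for $|\operatorname{Im}z|<2c$ and has modulus one on $\partial S_c$. Its only zero there is a simple one at the origin of $\mathbb X$. Thus $G_c=-\log|\tau_c|$ is the Green function of $S_c$. Write $G_c\nu(z)=\int G_c(z-y)\,d\nu(y)$.

For $g\in\mathcal G$, let $E$ be the support of $f_g$, and let $E^+=\{\theta\in\Theta:g(\theta)\ge0\}$. By analyticity, $E$ is a finite union of nondegenerate closed intervals and $E^+\setminus E$ is finite.

**Proposition 2.** *(i) There is a unique finite positive measure $\mu$ on $E$ with*

$$G_a\mu+G_b\mu=1\quad\text{on }E.\tag{4.1}$$

*The potentials $U_a=G_a\mu$ and $U_b=G_b\mu$ are continuous on $S_a$ and $S_b$. Their sum $\Phi$ satisfies $0<\Phi<1$ on $\mathbb X\setminus E$.*

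*(ii) There is a strictly positive probability density $p$ on $\mathbb X$, depending only on $a$ and $b$, such that*

$$\Delta:=U_b-U_a=\frac{\beta-1}{\beta+1}\;p*\Phi\quad\text{on }\mathbb X.\tag{4.2}$$

The exponent is

$$\boxed{\ \rho(g)=\frac12+\frac12\min_{\theta\in E^+}\Delta(\theta).\ }\tag{4.3}$$

If $E=\mathbb X$, then $\Phi=1$ and $\rho(g)=\beta/(\beta+1)$. Otherwise $0<p*\Phi<1$, and (4.2) gives

$$\frac{\beta}{\beta+1}<\rho(g)<\frac12\quad(\beta<1),\qquad\frac12<\rho(g)<\frac{\beta}{\beta+1}\quad(\beta>1).\tag{4.4}$$

For $\beta=1$ the exponent is always $1/2$.

## 5 Estimation

### 5.1 Rates of convergence

Fix $R$ such that $\mathcal G_R=\{g\in\mathcal G:\|g\|_\beta\le R\}$ is nonempty. Let $\hat g$ minimize

$$\int\Big|\kappa(\xi)\mathcal Ff_g(\xi)-\frac1n\sum_{j=1}^ne^{i\xi C_j}\Big|^2\frac{d\xi}{1+\xi^2}$$

over $\mathcal G_R$, and set $\hat f_n=f_{\hat g}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $g_0\in\mathcal G_R$ and $\epsilon>0$ there is $r>0$ such that, for all large $n$,*

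$$\sup_{g\in\mathcal G_R,\ \|g-g_0\|_\beta\le r}\mathbb E_g\|\hat f_n-f_g\|^2\le n^{-\rho(g_0)+\epsilon}.$$

### 5.2 The lower bound

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) For every $g_0\in\mathcal G$ and $r,\epsilon>0$, and all large $n$,*

$$\inf_{\tilde f}\ \sup_{g\in\mathcal G,\ \|g-g_0\|_\beta\le r}\mathbb E_g\|\tilde f-f_g\|^2\ge n^{-\rho(g_0)-\epsilon},$$

*where the infimum is over all estimators.*

*(ii) For each sequence of estimators $\tilde f_n$, all $g$ outside a meagre subset of $\mathcal G$ satisfy*

$$\limsup_n n^q\,\mathbb E_g\|\tilde f_n-f_g\|^2=\infty\quad\text{for every }q>\rho(g).$$

Part (ii) concerns fixed densities, so it also applies to bounds whose constants depend on the target.

### 5.3 Consequences for constrained Tikhonov regularization

**Corollary 1.** *In case (C), let $k(x)=(2\pi)^{-1}\big(1+\sum_{j\ge2}2^{-j}\cos jx\big)$ and $0<\beta\le2$. The set $\mathcal O=\{g\in\mathcal G:\int f_g(\theta)\cos\theta\,d\theta\ne0\}$ is open and nonempty. For $g\in\mathcal O$, the density $f_g$ satisfies the hypotheses of Theorem 4 of HNS.*

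*(i) If $\beta<1$, then at each $g\in\mathcal O\cap\mathcal G_R$ the risk of $\hat f_n$ is $O(n^{-q})$ for some $q>\beta/(\beta+1)$.*

*(ii) If $1<\beta\le2$, no sequence of estimators has risk at most $n^{-\beta/(\beta+1)+o(1)}$ at every $g\in\mathcal O$. In particular, (1.1) fails.*

The last step of the proof in HNS bounds a squared Tikhonov residual by $O(\alpha^{\beta+1})$, where $\alpha$ is the regularization parameter. Spectral calculus gives that bound only for $\beta\le1$. Corollary 1 shows that a different proof or estimator cannot recover the range $1<\beta\le2$.

Our results determine exponents only. They do not cover Gaussian errors or vector coefficients, and they do not give the exact rate of the Tikhonov estimator itself. The estimator $\hat f_n$ uses $\beta$ and $R$, and we make no claim about its computational cost.

## 6 Numerical illustration

In case (L), let $E^+=E$ be an interval of length $\ell$, and put $y_c=\pi\ell/4c$. Since $1\le y\coth y\le1+y^2/3$,

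$$0\le G_c(x)-\log\frac{4c}{\pi|x|}\le\frac{y_c^2}3\qquad(0<|x|\le\ell).$$

The minimal logarithmic energy of the interval is $\log(4/\ell)$. By Section A.2, $1/\mu(E)$ is the minimal energy for the kernel $G_a+G_b$. Hence

$$\rho=\frac12+\frac{\log\beta+e_1}{2\log\big(256ab/\pi^2\ell^2\big)+2e_2},\qquad-\frac{y_a^2}3\le e_1\le\frac{y_b^2}3,\quad0\le e_2\le\frac{y_a^2+y_b^2}3.$$

For standard logistic errors and $\ell=1$, this gives the following bounds.

| $\beta$ | Classical exponent | Minimax exponent $\rho$ |
|---|---|---|
| $1/2$ | $1/3$ | between $0.42$ and $0.44$ |
| $1$ | $1/2$ | $1/2$ |
| $2$ | $2/3$ | between $0.55$ and $0.56$ |

For every $\beta$, the exponent tends to $1/2$ as $\ell\to0$.

## A Proofs

Standard facts about potentials and harmonic measure can be found in Ransford (1995). In estimates, $C$ denotes a constant that does not depend on $n$.

### A.1 Proof of Proposition 1

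(i) If $Tf=Tf_g$, then $g\perp f-f_g$. Hence $\|f_g\|^2=\langle g,f\rangle\le\langle f_g,f\rangle$, and so $\|f\|^2\ge\|f_g\|^2+\|f-f_g\|^2$. Thus $Tf_g$ determines $f_g$, which determines $g$ by analyticity.

(ii) Let $H=\mathcal N(T)^\perp$, and take $g\in H$ with $Pg=f^{\dagger c}$. Since $f^{\dagger c}\ne f^\dagger$, the vector $f^{\dagger c}-g$ is not in $H$. Therefore $V=Q|_H$ is bounded below and is an isomorphism onto $QH$.

Let $A=T^*T|_H$. The operator $QT^*TQ$ equals $VAV^*$ on $QH$ and vanishes on its orthogonal complement. The map $V$ is also an isomorphism from $\mathcal R(A)$ onto $\mathcal R(VAV^*)$ in the range norms. The Heinz interpolation inequality, applied to $V$ and $V^{-1}$, gives

$$V\mathcal R(A^{\beta/2})=\mathcal R\big((VAV^*)^{\beta/2}\big),\qquad0<\beta\le2.$$

Since $Qf^{\dagger c}=Vg$, we have $g\in N_\beta$ exactly when $g\in H_\beta$. Finally, $Pg=(g-c)_+$ for a constant $c$, constants belong to $H_\beta$, and $Pg=f_g$ for $g\in\mathcal G$. ∎

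### A.2 Proof of Proposition 2

(i) On $\mathbb X$, the kernel $K=G_a+G_b$ is positive and strictly convex away from the origin. Near the origin it is $-2\log|x|$ plus a continuous function. Also $\mathcal FG_c(\xi)=\pi\tanh(c\xi)/\xi>0$.

Let $\mu_1$ minimize $\iint K(x-y)\,d\mu_1d\mu_1$ among probability measures on $E$, with minimum $I\in(0,\infty)$. The first-order conditions give $K\mu_1\le I$ on the support of $\mu_1$ and $K\mu_1\ge I$ almost everywhere on $E$.

On each component of the complement of the support, $K\mu_1$ is strictly convex. It is continuous up to finite endpoints by dominated convergence, and it vanishes at infinity. Hence $K\mu_1<I$ there. It follows that the support is $E$ and that $K\mu_1=I$ almost everywhere on $E$.

The average of $K(\cdot-y)$ over a short interval with endpoint $x$ is at most $K(x-y)+C$. By dominated convergence, $K\mu_1(x)$ is the limit of its one-sided averages. Thus $K\mu_1=I$ everywhere on $E$, and we take $\mu=\mu_1/I$.

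The continuity principle states that a logarithmic potential whose restriction to its compact support is continuous is continuous everywhere. It gives continuity of $U_a$ and $U_b$. The difference of two solutions of (4.1) has zero energy, so it vanishes because $\mathcal FK>0$.

(ii) The case $\beta=1$ is trivial. Otherwise,

$$\frac{\mathcal F(G_b-G_a)}{\mathcal F(G_b+G_a)}(\xi)=\frac{\sinh((b-a)\xi)}{\sinh((b+a)\xi)}.$$

For $0<u<v$, the ratio $\sinh(u\xi)/\sinh(v\xi)$ is the transform of the positive function

$$\frac{\sin(\pi u/v)}{2v\,[\cosh(\pi x/v)+\cos(\pi u/v)]},$$

whose integral is $u/v$. Take $u=|b-a|$ and $v=a+b$, normalize, and periodize in case (C). ∎

### A.3 Three lemmas

Fix $g_0\in\mathcal G$, with its associated $E$, $E^+$ and $\mu$. Let $L=L_n\to\infty$. We usually omit the index $n$. Write $x\preceq y$ if, for every $\epsilon>0$, eventually $x\le e^{\epsilon L}y$. For functions, this is meant uniformly on the indicated set. An *inner interval* is a nondegenerate compact interval in $\Theta$ on which $g_0>0$.

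Define

$$\|h\|_*^2=\int|\kappa\,\mathcal Fh|^2\frac{d\xi}{1+\xi^2},\qquad[v]_c=\|v\|_{L^2(\partial S_c)}.$$

Assumption 1(i), Parseval's identity and Cauchy–Schwarz give

$$\sup_{S_c}|g|\le C\|g\|_\beta\ \ (c<b),\qquad\|v\|_\beta\le C[v]_c\ \ (c>b),\qquad\Big|\int hv\Big|\le C\|h\|_*[v]_c\ \ (c>a).\tag{A.1}$$

The last two inequalities apply to $v$ that are holomorphic on $S_c$, orthogonal to $\mathcal N(T)$, and $O(1/|z|)$ in case (L).

A *contour of height $d$* is $\partial S_d$ in case (C). In case (L) it is the boundary of a rectangle of half-height $d$, symmetric about the real axis, with $\Theta$ in its interior. Fix a contour $\Gamma$ of height $d<\min(a,b)$.

The function $\tau_a/\tau_b$ is holomorphic and zero-free on $S_d$, and positive on $\mathbb X$. Hence

$$m(z)=\exp\Big(L\int\log\frac{\tau_a}{\tau_b}(z-y)\,d\mu(y)\Big)$$

is holomorphic on $S_d$ and positive on $\mathbb X$. It satisfies

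$$|m|=e^{L(U_b-U_a)}\ \text{ on }S_d,\qquad m=e^{-L}e^{2LU_b}\ \text{ on }E.\tag{A.2}$$

**Lemma 1.** *Let $0<c\le b$. Let $D$ be holomorphic on $S_c$, and suppose $w=L^{-1}\log|D|+U_b$ is bounded above there, uniformly in $n$.*

*(i) Let $\sigma\in\mathbb R$. Suppose $e^{Lw}\preceq e^{\sigma L}$ on $\partial S_c$, and $\|e^{Lw}\|_{L^2(J)}\preceq e^{\sigma L}$ for every inner interval $J$. Then $e^{Lw}\preceq e^{\sigma L}$ on $S_c$.*

*(ii) Suppose $c=b$ and $w\le0$. If $\|e^{Lw}\|_{L^2(J)}\le e^{-\sigma L}$ for one inner interval $J$ and some $\sigma>0$, then $\limsup_n\sup_\Gamma w<0$.*

*Proof.* The function $w$ is subharmonic off $E$, so $w(z)\le\int w\,d\omega_z$, where $\omega_z$ is harmonic measure for the open strip minus $E$. On $E$, this measure is absolutely continuous and charges every interval.

(i) By Chebyshev's inequality, the bounded functions $(w-\sigma)_+$ tend to zero in measure on $E$. Hence $\int_E(w-\sigma)_+d\omega_z\to0$. The convergence is uniform on $\partial S_t$ for each $0<t<c$, by Harnack's inequality and, in case (L), because $\omega_z(E)\to0$ at infinity. The maximum principle gives $w\le\sigma+o(1)$ for $t\le|\operatorname{Im}z|\le c$.

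On $S_t$, the function $w-U_b$ is subharmonic. With $\omega^t_z$ the harmonic measure of that strip,

$$w(z)\le\sigma+o(1)+U_b(z)-\int U_b\,d\omega_z^t.$$

The last difference tends to zero uniformly as $t\to0$, because $U_b$ is bounded and uniformly continuous.

(ii) We have $w\le-\sigma/2$ on $J$ outside a set whose measure tends to zero. Thus $w(z)\le-\sigma\omega_z(J)/2+o(1)$ uniformly on $\Gamma$. ∎

Next, *nodes for a measure $\nu$ on $E$* are distinct points $x_1,\dots,x_N\in\Theta$, with $N$ even, such that $L^{-1}\sum\delta_{x_j}\to\nu$ weakly and $\max_j\operatorname{dist}(x_j,E^+)\to0$. Put $\gamma(z)=1/z$ in case (L) and $\gamma(z)=\frac12\cot(z/2)$ in case (C). Define

$$B(z)=\prod_{j=1}^N\tau_c(z-x_j),\qquad\mathcal V(B)=\operatorname{span}\{B(z)\gamma(z-x_j):j\le N\}.$$

The spanning functions are linearly independent, real on $\mathbb X$, and holomorphic for $|\operatorname{Im}z|<2c$.

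**Lemma 2.** *(i) For $c'<2c$, $L^{-1}\log|B|\to-G_c\nu$ uniformly on closed subsets of $S_{c'}$ disjoint from $E^+$. If $G_c\nu$ is continuous, then $|B|\preceq e^{-LG_c\nu}$ on $\Theta$.*

*(ii) Let $u$ be holomorphic on and inside a contour $\Gamma'$ of height less than $c$, and put $M=\sup_{\Gamma'}|u/B|$. There is $v\in\mathcal V(B)$ with*

$$|u-v|\le CM|B|\ \text{ on }\Theta,\qquad[v]_{c'}\le CM\sup_{\partial S_{c'}}|B|\quad(c\le c'<2c).$$

*Proof.* The first part of (i) follows from weak convergence and equicontinuity. For the second, replace $G_c$ by $\min(G_c,A)$, pass to the limit in $n$, and use Dini's theorem as $A\to\infty$.

For (ii), let $r(z)=\sum_j\operatorname{Res}_{x_j}(u/B)\,\gamma(z-x_j)$ and $v=Br$. By the residue theorem,

$$\frac1{2\pi i}\int_{\Gamma'}\frac{u(\zeta)}{B(\zeta)}\gamma(\zeta-z)\,d\zeta$$

equals $u(z)/B(z)-r(z)$ inside $\Gamma'$ and $-r(z)$ outside. Both bounds follow. ∎

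**Lemma 3.** *Let $\Theta_n\subset\Theta$ satisfy $\sup_{\Theta_n}\operatorname{dist}(\cdot,E^+)\to0$. Let $u$ be holomorphic on $S_d$, with $|u|\preceq e^{-LU_a}$ there. If $E=\mathbb X$, assume also that $u\perp\mathcal N(T)$. For every $\eta>0$ there are $\eta'>0$ and functions $v$ such that*

$$\Big|\int hv\Big|\preceq e^{\eta L}\|h\|_*\ \text{ uniformly in }h\in L^2,\qquad\frac{|u-v|^2}m\preceq e^{-(1+2\eta')L}\ \text{ on }\Theta_n.$$

*Proof.* Since $2U_a+\Delta=\Phi$ is continuous and equals one on $E$, the second bound follows from two facts:

- $|u-v|\preceq e^{-L(U_a+\eta')}$ on the part of $\Theta_n$ near $E$;
- $L^{-1}\log|u-v|\to-\infty$ uniformly on the part near $E^+\setminus E$.

*The case $E=\mathbb X$.* Here $U_a(z)=(a-|\operatorname{Im}z|)/(a+b)$, so

$$|\mathcal Fu(j)|\preceq\exp\big(-L(a-d)/(a+b)-d|j|\big).$$

Let $v$ be the Fourier partial sum of degree $(1+\eta)L/(a+b)$. Summing the tail gives the second bound with $\eta'=\eta d/(a+b)$. Cauchy–Schwarz and Assumption 1(i) give the first.

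*The case $E\ne\mathbb X$.* Proposition 2 with $\beta=1$ gives a measure $\lambda$ on $E$ whose potential $W=G_a\lambda$ is continuous and equals one on $E$. By the maximum principle, $W<1$ on $S_a\setminus E$.

In case (C), let $\theta^\circ$ minimize $U_a$ on the circle. By (4.2), the oscillation of $\Delta$ is smaller than $1-\min\Phi$. Since $U_a=(\Phi-\Delta)/2$, it follows that $\theta^\circ\notin E$.

Let $\omega<1$ be the maximum of $W$ over $\Gamma$ and, in case (C), the point $\theta^\circ$. Set

$$s=\eta(1-\omega)/2,\qquad\eta'=s(1-\omega).$$

Form $B$ with $c=a$ and nodes for $\mu+s\lambda$, chosen as follows near $E^+\setminus E$. Let $r_n\to0$ be positive and bound the distance from points of $\Theta_n$ to $E^+$. Put $2\lceil L/\sqrt{\log(1/r_n)}\rceil=o(L)$ nodes within $r_n$ of each point of $E^+\setminus E$. They do not affect the weak limit, and they force $L^{-1}\log|B|\to-\infty$ on the nearby part of $\Theta_n$.

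Apply Lemma 2 with the contour $\Gamma$. We have $M\preceq e^{s\omega L}$. Thus, for $c'>a$ close enough to $a$,

$$[v]_{c'}\preceq e^{sL},\qquad|u-v|\preceq e^{s\omega L}|B|\preceq e^{-L(U_a+sW-s\omega)}\ \text{ on }\Theta.$$

Both facts above hold. If $\mathcal N(T)=\{0\}$, (A.1) completes the proof.

Otherwise we are in case (C) and must correct $v$. Let $\Pi$ be the projector onto $\mathcal N(T)$, a finite-dimensional space of trigonometric polynomials. The preceding bounds give

$$\|\Pi v\|\preceq e^{-L(U_a(\theta^\circ)-s)}.$$

Let $\Psi=B_1^2$, where $B_1$ is formed like $B$, with nodes for $(\mu+\eta\lambda)/2$. Then $\Psi\ge0$ on the circle. Apply Lemma 2(i) on intervals disjoint from $E^+$ and arbitrarily close to $\theta^\circ$. This gives, uniformly in $\phi\in\mathcal N(T)$,

$$e^{-L(U_a(\theta^\circ)+\eta\omega)}\|\phi\|^2\preceq\int\Psi|\phi|^2.$$

Therefore $\Pi(\Psi\phi)=\Pi v$ has a solution $\phi\in\mathcal N(T)$ with $\|\phi\|\preceq e^{(s+\eta\omega)L}=e^{(\eta-s)L}$.

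For $c'>a$ close to $a$, we get $[\Psi\phi]_{c'}\preceq e^{\eta L}$. On the part of $\Theta_n$ near $E$, we have $|\Psi\phi|\preceq e^{-L(U_a+s)}$. On the remaining part, $L^{-1}\log|\Psi\phi|\to-\infty$. Thus $v-\Psi\phi$ satisfies both facts and is orthogonal to $\mathcal N(T)$, so (A.1) applies to it. ∎

### A.4 Proof of Theorem 1

*Step 1: a stability estimate.* Let $g_n$ and $g_n'$ be bounded in $H_\beta$ and converge to $g_0$ uniformly on $\Theta$. Put $D=g_n-g'_n$ and $h=f_{g_n}-f_{g'_n}$. We claim that

$$\|h\|_*\le e^{-L}\quad\Longrightarrow\quad\|h\|^2\preceq e^{-2\rho(g_0)L}.\tag{A.3}$$

The sets $\Theta_n=\{h\ne0\}$ satisfy the hypothesis of Lemma 3. Let $\sigma$ be the least nonnegative number such that $|D|e^{LU_b}\preceq e^{\sigma L}$ on $S_d$. It is finite by (A.1).

Apply Lemma 3 to $u=e^{-\sigma L}Dm$. When $E=\mathbb X$, the function $m$ is constant, so the orthogonality hypothesis holds. Put $X^2=\int h^2m$. Since $h^2\le hD$, Cauchy–Schwarz gives

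$$X^2\le e^{\sigma L}\Big(\Big|\int hv\Big|+\int|h||u-v|\Big)\preceq e^{(\sigma+\eta-1)L}+Xe^{(\sigma-\eta'-1/2)L}.$$

Consequently,

$$e^LX^2\preceq e^{2\sigma'L},\qquad\sigma'=\max\{(\sigma+\eta)/2,\ \sigma-\eta'\}>0.\tag{A.4}$$

On each inner interval $J$ we eventually have $h=D$. By (A.2), $\|De^{LU_b}\|_{L^2(J)}\preceq e^{\sigma'L}$.

Choose $c\in(d,b)$ so close to $b$ that $U_b\le\sigma'$ on $\partial S_c$. The functions $D$ are uniformly bounded on $S_c$, so Lemma 1(i) yields $\sigma\le\sigma'$. Since $\eta'>0$, this forces $\sigma\le\eta$.

As $\eta$ is arbitrary, $\sigma=0$, and (A.4) gives $X^2\preceq e^{-L}$. On $\Theta_n$ we have $m\ge\exp(L\min_{E^+}\Delta-o(L))$. This proves (A.3).

*Step 2: the estimator.* The set $\mathcal G_R$ is compact for uniform convergence on $\Theta$, by (A.1) and weak compactness. The criterion is continuous, so a measurable minimizer exists.

Let $\Xi$ be the square root of the criterion at the true $g$. Then $\|\hat f_n-f_g\|_*\le2\Xi$ and $\mathbb E\Xi^2\le C/n$. Changing one observation changes $\Xi$ by at most $C/n$. By the bounded differences inequality, the event $\Xi>n^{-1/2}\log n$ has probability smaller than every power of $n^{-1}$, uniformly in $g$. The loss is bounded, so this event is negligible.

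Define $L$ by $e^{-L}=2n^{-1/2}\log n$, and let the true parameters $g_n\in\mathcal G_R$ tend to $g_0$. Any sequence $g_n'\in\mathcal G_R$ with $\|f_{g_n}-f_{g_n'}\|_*\le e^{-L}$ tends to $g_0$ uniformly on $\Theta$, by compactness and Proposition 1(i). Thus (A.3) bounds the risk at $g_n$ by $n^{-\rho(g_0)+o(1)}$.

If the theorem failed for every $r$, a diagonal choice would give a sequence $g_n\to g_0$ violating this bound. ∎

### A.5 Proof of Theorem 2

Suppose first that $E^+=E$. Fix $\eta>0$ and take $L=\frac12\log n+\log\log n$.

*Step 1: the perturbation.* Form $B_a$ with $c=a$ and $N$ nodes for $\mu$. Form $B_b$ with $c=b$, using the same nodes and a fixed even number of additional ones, so that their total $N'$ exceeds $N+1+\dim\mathcal N(T)$.

Give the real space $\mathcal V(B_b)$ the norm $\sup_{S_b}|F|e^{LU_b}$. For $F$ on its unit sphere, put

$$D=e^{-\eta L}F,\qquad h=\big[(g_0+D)_+-(g_0-D)_+\big]1_\Theta.$$

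The map $F\mapsto h$ is odd and continuous. By the Borsuk–Ulam theorem, an odd continuous map from the unit sphere of an $N'$-dimensional normed space to a space of smaller dimension has a zero. We can therefore choose $F$ so that

$$h\perp\mathcal V(B_a),\qquad\int h=0,\qquad F\perp\mathcal N(T).\tag{A.5}$$

*Step 2: it is admissible.* By Lemma 2(i), $|F/B_b|\preceq1$ on $\Gamma$. Outside $\Gamma$, the function $F/B_b$ is holomorphic and bounded, and in case (L) it vanishes at infinity. By the maximum principle, it is bounded there by its maximum on $\Gamma$. In case (L) the same holds with an extra factor $C/(1+|z|)$.

Hence $[F]_c\preceq e^{\eta L/2}$ for some $c>b$, and (A.1) gives $\|D\|_\beta\to0$. In particular, $h$ is supported in shrinking neighborhoods of $E$, and eventually $h=2D$ on each inner interval.

*Step 3: it is hard to detect.* Since $|h|\le2e^{-\eta L}e^{-LU_b}$, Lemma 2(i) and (4.1) give $\int|h||B_a|\preceq e^{-(1+\eta)L}$. Let $\Gamma'$ be any fixed contour of height less than $a$. By (A.5) and Lemma 2(ii),

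$$\Big|\int hu\Big|\preceq e^{-(1+\eta)L}\sup_{\Gamma'}|u|e^{LU_a},\tag{A.6}$$

uniformly over $u$ holomorphic on and inside $\Gamma'$.

Choose $\Gamma'$ so large that $U_a\le\eta/2$ on it, and take $u(z)=k(x-z)$. Assumption 1(ii) gives, for large $n$,

$$|Th(x)|\le e^{-L}k(x)\qquad(x\in\mathbb X).\tag{A.7}$$

*Step 4: it is large on every inner interval.* We claim that $1\preceq\|Fe^{LU_b}\|_{L^2(J)}$ for every inner interval $J$. Otherwise Lemma 1(ii) gives a subsequence and $\sigma>0$ such that

$$|F|e^{LU_b}\le e^{-2\sigma L}\quad\text{on }\Gamma.$$

Apply (A.6) with $\Gamma'=\Gamma$ and $u=Dm$. Since $h^2\le2hD$,

$$\int h^2m\preceq e^{-(1+2\eta+2\sigma)L}.$$

By (A.2), $\|Fe^{LU_b}\|_{L^2(J')}\preceq e^{-\sigma L}$ for every inner interval $J'$. The maximum principle in Step 2 also gives $|F|\preceq e^{-2\sigma L}$ on $\partial S_b$, where $|B_b|=1$ and $U_b=0$. Lemma 1(i) now implies $\sup_{S_b}|F|e^{LU_b}\preceq e^{-\sigma L}$. This contradicts the normalization of $F$ and proves the claim.

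On $E$ we have $U_b=(1+\Delta)/2$, so $\min_EU_b=\rho(g_0)$. Taking $J$ arbitrarily close to a minimizer gives

$$e^{-2(\rho(g_0)+\eta)L}\preceq\|h\|^2.\tag{A.8}$$

*Step 5: testing.* By (A.5), the functions $(g_0\pm D)_+$ have the same integral $A$ over $\Theta$, and $A\to1$. Thus $g^\pm=(g_0\pm D)/A$ belong to $\mathcal G$ and tend to $g_0$ in $H_\beta$.

Assumption 1(ii) gives $Tf\ge k/C$ for every density $f$ on $\Theta$. By (A.7), the $\chi^2$ divergence between $Tf_{g^+}$ and $Tf_{g^-}$ is $O(e^{-2L})=o(1/n)$. The laws of the two samples therefore have total variation distance tending to zero.

By Le Cam's two-point argument, every estimator has risk at least $\|h\|^2/C$ at one of $g^\pm$. Since $\eta$ is arbitrary, (A.8) proves (i) when $E^+=E$.

*Step 6: isolated zeros.* For general $g_0$, let $\psi=e^{-\theta^2}$ in case (L) and $\psi=1$ in case (C). Normalize $g_0+t\psi$ to obtain $g_t\in\mathcal G$. Then $g_t\to g_0$ in $H_\beta$ as $t\downarrow0$.

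The sets $E_t=\{g_t\ge0\}\cap\Theta$ decrease to $E^+$. For all small $t>0$ they have no isolated points, because $g_0/\psi$ has finitely many critical values on $\Theta$. So the result just proved applies to $g_t$.

The corresponding measures $\mu_t$ have bounded mass, since $K$ is bounded below on $\Theta-\Theta$. Any weak limit $\nu$ is supported on $E^+$ and has $K\nu\le1$. It therefore has no atoms and is supported on $E$. The potentials converge in $L^1$, so $K\nu=1$ almost everywhere on $E$. By the averaging argument of Section A.2, this holds everywhere on $E$. Hence $\nu=\mu$.

As $G_b-G_a$ is continuous, $\rho(g_t)\to\rho(g_0)$. For small $t$, the ball of radius $r$ about $g_0$ contains a ball about $g_t$. This proves (i).

*Step 7: fixed densities.* For rational $q$ and positive integers $M$, let

$$\mathcal A_{q,M}=\{g\in\mathcal G:\mathbb E_g\|\tilde f_n-f_g\|^2\le Mn^{-q}\text{ for all }n\ge M\}.$$

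This set is closed by Fatou's lemma, so its boundary in $\mathcal G$ is nowhere dense. By (i), each interior point has $\rho(g)\ge q$. Assertion (ii) thus holds outside the countable union of these boundaries. ∎

### A.6 Proof of Corollary 1

We have $k\ge1/4\pi$, $\kappa(\pm1)=0$, and $\kappa(j)=2^{-|j|-1}$ for $|j|\ge2$. Assumption 1 holds with $a=\log2$.

Represent $\theta$ and $\varepsilon$ in $[0,2\pi)$, and use the structural function $\theta+\varepsilon-2\pi1\{\theta+\varepsilon\ge2\pi\}$. Assumptions 1–5 of HNS hold with constant weights, no endogenous covariate, and an irrelevant uniform instrument. A Fourier series estimator with $O(\log n)$ terms satisfies their Assumption 7, with $\mathbb E\|\hat f_C-f_C\|^2=O(\log n/n)$.

The set $\mathcal O$ is open by continuity. It is nonempty because

$$\frac{d}{dt}\Big|_{t=0}\int(\cos2\theta+t\cos3\theta)_+\cos\theta\,d\theta=1.$$

For $g\in\mathcal O$, the density $f_g$ is not orthogonal to $\mathcal N(T)$. Hence $f^{\dagger c}\ne f^\dagger$, and $N_\beta\ne\varnothing$ by Proposition 1. Also $f_g\ne g$, so $E\ne\mathbb X$ and (4.4) applies.

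Theorem 1 now gives (i). By Baire's theorem, $\mathcal O$ is not meagre, so Theorem 2(ii) gives the first assertion of (ii). Theorem 4 of HNS, with $\alpha=(\log n/n)^{1/(\beta+1)}$, would give risk $O((\log n/n)^{\beta/(\beta+1)})$ at every $g\in\mathcal O$. This contradicts that assertion. ∎
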